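# Global convergence of non-convex neural network training without noise: Transportation map learning with no spurious critical points

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportation map learning trains a neural network by optimizing a map from an index space to the neuron parameters under a quadratic penalty. Its known global guarantee rests on the ergodicity of Langevin dynamics and requires time exponential in the inverse temperature. We show that the penalty alone can give global convergence in polynomial time. We construct a quadratic regularizer such that, for every smooth convex functional of the parameter distribution, *every critical point* of the non-convex objective is within $O(\epsilon)$ of the global optimum. It is a Sobolev norm of small fractional order, together with a thin layer of neurons tied to reference positions. Gradient descent with a constant step size then reaches accuracy $\epsilon$ from any initialization in $\epsilon^{-O(d)}$ steps, where $d$ is the number of parameters of one neuron. It needs no noise, no homogeneity and no reweighting of neurons. The same bound holds at infinite width, at finite widths above $\epsilon^{-O(d)}$, and at all sufficiently low temperatures. Width $\epsilon^{-\Omega(d)}$ is necessary for any regularizer. We also derive a fast learning rate for regression. The proof is based on an inequality of Pohozaev type.

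## 1 Introduction

The risk of a two layer network is a convex functional of the distribution of its neurons. Gradient descent cannot use this convexity directly. It only moves neurons, and a neuron in a poor local minimum has no way to reach a better one. Existing theories deal with this obstacle in three ways.

The first relies on the structure of the model. For networks that are homogeneous, or linear in some of their parameters, a mean field gradient flow with full initial support can converge only to a global minimizer [5, 18]. These results give no rate, and recent polynomial rates for ReLU networks hold near the target [6]. Neural tangent kernel analyses give fast convergence, also in the presence of noise, as long as the tangent kernel remains well conditioned [10, 25].

The second adds independent noise to every neuron [4, 15, 16]. This applies to general convex functionals, but the guaranteed time to accuracy $\epsilon$ is exponential in $1/\epsilon$. Already for a linear functional, the time to leave a local minimum is exponential in the inverse temperature [9].

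The third changes the masses of the neurons, or removes and resamples them [3, 7, 21, 26]. This gives polynomial rates in fixed dimension by adding a second mechanism to transport. For particles of fixed mass, Bolte, Miclo and Villeneuve [2] proposed a nonlinear diffusion. They proved a gradient inequality with a polynomial constant for linear functionals on the circle.

Suzuki [23] took a different route. He represented the network by a transportation map, regularized this map in a reproducing kernel Hilbert space (RKHS), and trained it by infinite dimensional Langevin dynamics. This treats finite and infinite widths together and couples neighboring neurons. The coupling, however, serves there only to make the dynamics well behaved. Global convergence still comes from the noise, with a rate of order $\exp(-\mathrm{poly}(\lambda^{-1})\beta)$ for regularization strength $\lambda$ and inverse temperature $\beta$. At the temperatures needed for fast learning rates, the resulting time bound is exponential in the sample size [24].

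**Our contribution:** We prove that a suitable coupling removes the obstacle altogether.

- **(landscape)** We construct a quadratic regularizer for which the objective satisfies a global Polyak–Łojasiewicz inequality up to an error $O(\epsilon)$. It depends on the problem only through a smoothness constant. Every critical point is therefore nearly optimal among all parameter distributions (Theorem 1).
- **(optimization)** With this regularizer, the implicit Euler scheme of [23] converges in $\epsilon^{-O(d)}$ steps from any starting point. The rate is independent of the temperature, the sample size and the width (Theorem 2). The required width is optimal up to an absolute factor in the exponent (Proposition 1).
- **(generalization)** The noiseless algorithm attains a fast learning rate in polynomial time. For ReLU targets the rate is minimax optimal up to a logarithm (Theorem 3).

Convex optimization over a grid of neurons also costs $\epsilon^{-O(d)}$. Our result is that local descent on the non-convex objective achieves this. To our knowledge, it is the first polynomial time guarantee of this kind for particles of fixed mass that covers general convex functionals in every dimension.

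Coupled copies of a local minimizer have long been observed to find better solutions [1, 22]. Our proof adapts the domain variations of Derrick [8] and Pohozaev [19], whose fractional version is due to Ros-Oton and Serra [20].

## 2 Problem setting and model: Anchored transportation maps

Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with finite second moment, and let $\mathcal W_2$ be the Wasserstein distance. We minimize a functional $F:\mathcal P\to\mathbb R$ with $F^*:=\inf F>-\infty$. Its first variation at $\rho$ is a function $V_\rho:\mathbb R^d\to\mathbb R$.

### 2.1 Introductory setting: two layer neural network

Given data $(x_i,y_i)_{i=1}^n$, a loss $\ell$ and a neuron $\phi(\theta,x)$, let

$$
f_\rho(x)=\int\phi(\theta,x)\,d\rho(\theta),\qquad F(\rho)=\frac1n\sum_{i=1}^n\ell(y_i,f_\rho(x_i)).\tag{1}
$$

Then $V_\rho(\theta)=\frac1n\sum_i\ell'(y_i,f_\rho(x_i))\phi(\theta,x_i)$. The standard example is $\phi(\theta,x)=\bar\theta_1\sigma(\bar\theta_2^\top(x,1))$, where $\sigma$ is an activation function and the bar denotes elementwise clipping.

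Following [23], we fix a probability measure $\rho_0$ on an index space and optimize a map $W\in\mathcal H:=L_2(\rho_0;\mathbb R^d)$. The parameter distribution is the pushforward $\rho_W:=W\sharp\rho_0$.

**Reweighting by relabeling.** Suppose that $\rho_0$ is uniform on a torus, and let $\Psi_t$ be the flow of a vector field $X$ on it. The map $W\circ\Psi_t$ uses the same neurons as $W$, in different proportions:

$$
\frac{d}{dt}\Big|_{t=0}\int V(W\circ\Psi_t)\,d\rho_0=-\int V(W)\,\operatorname{div}X\,d\rho_0 .
$$

Mass is thus moved between distant neurons by the local displacement $X\cdot\nabla W$, as a chain slides over a ridge into the lower valley.

To use this direction, we need three properties. The map must be differentiable, it must pass near the minimizer of $V_\rho$, and the regularizer must not resist the sliding. A Sobolev penalty gives the first, and anchors give the second. The third is the main difficulty. We obtain it by taking the Sobolev order to be *small*.

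### 2.2 General formulation

**Index space.** Fix an accuracy $\epsilon>0$ and an integer $1\le p\le d$, and set

$$
r=\epsilon^{d/p},\qquad h=\epsilon r,\qquad \lambda=\epsilon^2,\qquad \tau=\epsilon^{14d},\qquad s=\frac1{4(d+2)},\qquad \gamma=\epsilon^{360d}.
$$

We have not optimized the numerical exponents. The index space is the thin torus $\mathbb U=\mathbb T^p\times(\mathbb R/h\mathbb Z)$, where $\mathbb T=\mathbb R/\mathbb Z$. Its points are written $u=(v,z)$ with $|z|\le h/2$. Unmarked integrals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $\mathbb U$. The letters $c,C$ denote positive constants that depend only on $d$.

A *reference map* is a $(C\epsilon/r)$-Lipschitz map $\Phi:\mathbb T^p\to[-1,1]^d$ whose image is $\epsilon$-dense in the cube. There are two main choices.

- For $p=d$, take the reflected identity, $\Phi(v)_i=4|v_i|-1$ for $|v_i|\le1/2$.
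- For $p=1$, take a closed polygon of length $C\epsilon^{1-d}$ through an $\epsilon$-dense grid, traversed at constant speed.

**Regularizer.** Let $\kappa(z)=\min\{1,(2-|z|/r^3)_+\}$. This function vanishes outside a fraction $4\epsilon$ of $\mathbb U$. For the smoothness constant $L$ of Assumption 1 below, define

$$
\mathcal R_0(W)=\frac L2\Big(\lambda\big\|(1-\tau^2\Delta)^{s/2}W\big\|^2+\int\kappa(z)\,|W(u)-\Phi(v)|^2\Big).\tag{2}
$$

The second term is a soft form of the boundary condition $W=\Phi$ on $\{z=0\}$. The whole penalty is small on regular maps: $\mathcal R_0(W)\le CL\epsilon(1+\|W\|_\infty^2+\|\nabla W\|^2)$.

We also allow a high frequency term. Let $A_1$ be any non-negative Fourier multiplier that vanishes at frequencies $|\xi|\le1/\gamma$, possibly zero, and put

$$
\mathcal R(W)=\mathcal R_0(W)+\tfrac12\|A_1^{1/2}W\|^2,\qquad \mathcal E(W)=F(\rho_W)+\mathcal R(W).
$$

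**Width.** At infinite width, $\rho_0$ is uniform on $\mathbb U$. At finite width, it is uniform on the regular grid with $M=m^{p+1}$ points, where $m\ge1/\gamma$ is odd. In that case $W$ is a list of $M$ free neurons, and we identify it with its trigonometric interpolant of degree at most $(m-1)/2$ in each variable. This embeds $\mathcal H$ isometrically in $L_2(\mathbb U)$, and $\mathcal R$ is evaluated on the interpolant. Theorems 1–3 hold in both cases.

**Algorithm.** Let $A$ be the Hessian of $\mathcal R$ in $\mathcal H$, let $S_\eta=(I+\eta A)^{-1}$, and write $\nabla\mathcal E(W)=\nabla V_{\rho_W}\circ W+\nabla\mathcal R(W)$. The implicit Euler scheme is

$$
W_{k+1}=W_k-\eta\big(\nabla V_{\rho_{W_k}}\circ W_k+\nabla\mathcal R(W_{k+1})+\zeta_k\big),\qquad \eta=\frac1{2L}.\tag{3}
$$

Conditionally on the past, the noise $\zeta_k$ is centered and satisfies $\frac\eta2\mathrm E\|S_\eta^{1/2}\zeta_k\|^2\le\nu$. Its law may depend on $W_k$. Gradient descent has $\nu=0$. The Langevin scheme of [23] takes $\zeta_k$ to be $\sqrt{2/(\beta\eta)}$ times a standard cylindrical Gaussian, and has $\nu=\operatorname{Tr}(S_\eta)/\beta$.

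**Remark 1.** Take $A_1(\xi)=L(\gamma|\xi|)^{2q}$ for $|\xi|>1/\gamma$, with $q\ge p+1$. Up to a translation and an additive constant, $\mathcal R$ is then the square of an equivalent norm on the Sobolev space $H^q$. This is an RKHS that satisfies the eigenvalue condition of [23]. Moreover, $\operatorname{Tr}(S_\eta)\le C\gamma^{-(p+1)}$ at every width.

## 3 Optimization error bound of anchored transportation map learning

**Assumption 1.** There is $L>0$ such that the following hold for all $\rho,\rho'\in\mathcal P$.

(i) (Smoothness) $V_\rho$ has an $L$-Lipschitz gradient, and $F(\rho')\le F(\rho)+\int V_\rho\,d(\rho'-\rho)+\frac L2\mathcal W_2^2(\rho,\rho')$.

(ii) (Bounded search domain) $\min_{[-1,1]^d}V_\rho\le\inf_{\mathbb R^d}V_\rho+L\epsilon^2$.

(iii) (Convexity in the measure) $F(\rho')\ge F(\rho)+\int V_\rho\,d(\rho'-\rho)$.

Nothing is assumed about the number or depth of the local minima of $V_\rho$.

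For the model (1), condition (i) holds with $L=B^3$ if $B\ge1$ bounds $\nabla_\theta\phi$ and $\nabla_\theta^2\phi$, and bounds $\ell'$ and $\ell''$ on the range of the network. Indeed, $|f_{\rho'}-f_\rho|\le B\mathcal W_2(\rho,\rho')$. Condition (iii) holds for every convex loss. Condition (ii) is automatic for the clipping $\bar\theta=R\sin(\pi\theta/2)$.

The $\tanh$ clipping of [23] is covered after a linear change of variables. If $\bar\theta=R\tanh(\theta\log(1/\epsilon))$, projection onto the cube changes each clipped coordinate by at most $2R\epsilon^2$. For a smooth activation and bounded data, (i) and (ii) then hold with $L=O(\log^2(1/\epsilon))$.

Define the optimality gap

$$
\operatorname{Gap}(\rho)=\int V_\rho\,d\rho-\inf_{\mathbb R^d}V_\rho .
$$

Under (iii), we have $F(\rho)-F^*\le\operatorname{Gap}(\rho)$. From now on $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $d$.

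**Theorem 1 (No spurious critical points).** *Under Assumption 1(i) and (ii), every $W$ in the domain of $A$ satisfies*

$$
\operatorname{Gap}(\rho_W)+\mathcal R(W)\le CL\epsilon+\frac{\|\nabla\mathcal E(W)\|^2}{4\gamma L}.
$$

*If (iii) also holds, the left side is at least $\mathcal E(W)-F^*$. In particular, every critical point of $\mathcal E$ satisfies $F(\rho_W)\le F^*+CL\epsilon$.*

The theorem applies to saddle points as well as local minima. The comparison is with the unregularized optimum over all of $\mathcal P$, so no smoothness of an optimal transportation map is required.

**Theorem 2 (Global convergence).** *Under Assumption 1, the iterates (3) started from any $W_0$ with $\mathcal R(W_0)<\infty$ satisfy*

$$
\mathrm E[F(\rho_{W_k})]-F^*\le e^{-\gamma k}\big(\mathcal E(W_0)-F^*\big)+CL\epsilon+\frac\nu\gamma .
$$

*Under (i) and (ii) alone,*

$$
\frac1k\sum_{j<k}\mathrm E[\operatorname{Gap}(\rho_{W_j})]\le\frac{\mathcal E(W_0)-F^*}{\gamma k}+CL\epsilon+\frac\nu\gamma .
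$$

Both theorems are proved in Appendix B, using the inequality established in Appendix A.

For example, start with all neurons at the origin. Under Assumption 1 we have $\mathcal E(0)-F^*\le CL$. Hence $\gamma^{-1}\log(1/\epsilon)$ deterministic steps give accuracy $CL\epsilon$, even if the origin is a deep spurious minimum of $V_\rho$.

In the setting of Remark 1, the Langevin scheme does the same for every $\beta\ge\gamma^{-(p+2)}/(L\epsilon)$. Lowering the temperature improves this bound, whereas it makes the bound of [23] exponentially worse. Theorem 2 controls the risk and makes no claim about mixing.

Both parts of (2) are needed. Consider a linear $F$ whose potential has a spurious local minimum at the origin. Without the anchors, $W=0$ is a critical point for any choice of norm. Without the coupling, that is, for $s=0$ and $A_1=0$ at infinite width, all unanchored neurons can stay at the origin.

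For $p=1$, the width $\epsilon^{-O(d)}$ suffices. The next proposition shows that an exponent linear in $d$ cannot be avoided.

**Proposition 1.** *Let $\mathcal R$ be any function on $(\mathbb R^d)^M$ that attains its minimum. There is a linear $F$ satisfying Assumption 1 such that $F(\rho_W)+\mathcal R(W)$ has a local minimizer with $F(\rho_W)-F^*\ge cLM^{-2/d}$.*

The proof is in Appendix C. Thus the conclusion of Theorem 1 forces $M\ge c\,\epsilon^{-d/2}$, whatever the regularizer.

**Remark 2.** For a mean field ResNet, let $\theta$ collect one neuron from each layer. With smooth clipped neurons and bounded data, (i) and (ii) hold, while (iii) generally fails. A small gap then says that no layer can substantially improve the linearized risk, even by replacing its whole distribution of neurons. We do not claim global optimality in this case.

## 4 Generalization error analysis

**Excess risk bound: fast learning rate.** Consider the model (1) with the squared loss and i.i.d. observations $y_i=f^*(x_i)+\xi_i$. Write $\phi_\theta=\phi(\theta,\cdot)$, and let $\|\cdot\|_{L_2}$ be the norm under the input distribution.

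**Assumption 2.** There are $B\ge1$ and $\alpha>0$ with the following properties.

(i) Given $x_i$, the noise $\xi_i$ is centered and $B$-sub-Gaussian. Some $\rho^\circ\in\mathcal P$ satisfies $\|f_{\rho^\circ}-f^*\|_\infty\le B/\sqrt n$.

(ii) We have $|\phi|\le B$, $|\nabla_\theta\phi|\le B$ and $\|\nabla^2_\theta\phi\|\le Bn$. Every function $\phi_\theta$ is realized by a parameter in $[-1,1]^d$.

(iii) For each $j\ge1$, there is a linear space $\mathcal V_j$ of dimension at most $j$ in which every $\phi_\theta$ has an approximant $\tilde\phi_\theta$ with $\|\tilde\phi_\theta\|_\infty\le B$ and $\|\phi_\theta-\tilde\phi_\theta\|_{L_2}\le B(j^{-\alpha}+n^{-1/2})$.

Assumption 1 then holds with $L=2Bn(B+\frac1n\sum_i|y_i|)$.

**Theorem 3.** *Under Assumption 2, run (3) without noise from $W_0=0$, with $\epsilon=n^{-2}\le\epsilon_0$. For every $k\ge\gamma^{-1}\log(1/\epsilon)$, a threshold of order $n^{O(d)}$,*

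$$
\mathrm E\|f_{\rho_{W_k}}-f^*\|_{L_2}^2\le C'\,n^{-\frac{1+2\alpha}{2+2\alpha}}\sqrt{\log n},
$$

*where $C'$ depends only on $d$, $B$ and $\alpha$.*

Appendix D contains the proof and verifies the following example.

**Example of fast rate: ReLU targets.** Let the input have a bounded density on the unit ball of $\mathbb R^{d_x}$, and let $f^*$ be a mixture of ReLU neurons with bounded weights. Train a network with sine clipping and activation $\sigma(t)=n^{-1}\log(1+e^{nt})$. Assumption 2 holds with $\alpha=3/(2d_x)$, so the rate is $n^{-(d_x+3)/(2d_x+3)}\sqrt{\log n}$. Parhi and Nowak [17] identified this as the minimax rate up to logarithmic factors. They also showed that linear estimators, including kernel methods, cannot improve on $n^{-3/(d_x+3)}$.

## 5 Conclusion

A small quadratic penalty on the transportation map makes every critical point nearly optimal, for all smooth convex functionals at once. Global convergence then takes polynomial time in fixed dimension and requires no noise. The construction uses anchors and a Sobolev order proportional to $1/d$, and its exponents are far from practical. We do not know the largest admissible order, or whether fewer anchors suffice for structured data.

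## Broader impact

This work is theoretical. Its guarantees concern the regularizer (2) and should not be read as guarantees for ordinary weight decay.

---

# Appendix

## A A Pohozaev type inequality

In Appendices A and B we divide $F$ and $\mathcal R$ by $L$, so that $L=1$. Fix a function $V\ge0$ with a $1$-Lipschitz gradient, and a point $\theta^*\in[-1,1]^d$ with $V(\theta^*)\le\epsilon^2$. Put

$$
T=\lambda(1-\tau^2\Delta)^s,\qquad U(u,\theta)=V(\theta)+\tfrac12\kappa(z)|\theta-\Phi(v)|^2,
$$

$$
\bar J(Z)=\int U(u,Z(u))+\tfrac12\|T^{1/2}Z\|^2 .
$$

Frequencies $\xi$ range over $2\pi(\mathbb Z^p\times h^{-1}\mathbb Z)$. For a smooth function $f$ on $\mathbb U$, let $[f]=\sum_\xi(1+|\xi|)^2|\hat f(\xi)|$. This norm is submultiplicative and dominates $\|f\|_\infty$.

### A.1 Variation of the fractional energy

For a real $\mathbb R^d$-valued trigonometric polynomial $Z$, define

$$
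G_0=\sqrt\lambda\,(1-\tau^2\Delta)^{(s-1)/2}Z,\qquad G_j=\tau\partial_jG_0\quad(1\le j\le p+1),\qquad e=\frac12\sum_{j\ge0}|G_j|^2 .
$$

By Parseval's identity, $\int e=\frac12\|T^{1/2}Z\|^2$. Thus $e$ is a non-negative density for the fractional energy. The next lemma is a standard kind of symbol expansion [14], which we prove directly.

**Lemma 1.** *Let $X$ be a smooth vector field and $\chi$ a smooth function on $\mathbb U$. Let $Z'$ be a second trigonometric polynomial, with associated fields $G'_j$. Then*

$$
\Big|\langle TZ,X\cdot\nabla Z\rangle+\int e\operatorname{div}X-s\sum_{i,j\ge1}\int\partial_jX_i\;G_i\cdot G_j\Big|\le C\lambda\tau[X]\,\|Z\|^2,\tag{4}
$$

$$
\Big|\langle TZ,\chi Z'\rangle-\sum_{j\ge0}\int\chi\,G_j\cdot G_j'\Big|\le C\lambda\tau[\chi]\,\|Z\|\|Z'\|.\tag{5}
$$

*Proof.* In this proof, write $x=\tau\xi$, $y=\tau\xi'$, $w=x-y$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For real functions,

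$$
\int f_1f_2f_3=\sum_{\xi,\xi'}\overline{\hat f_1(\xi)}\,\hat f_2(\xi-\xi')\,\hat f_3(\xi').
$$

Expand the first term of (4) in both orders, as $\langle TZ,X\cdot\nabla Z\rangle$ and as $\langle X\cdot\nabla Z,TZ\rangle$, and average. The expressions inside the absolute values in (4) and (5) become, respectively,

$$
\frac{i\lambda}{2\tau}\sum_{\xi,\xi'}\big(\overline{\hat Z(\xi)}\cdot\hat Z(\xi')\big)\,\hat X(\xi-\xi')\cdot R_1,
\qquad
\lambda\sum_{\xi,\xi'}\big(\overline{\hat Z(\xi)}\cdot\hat Z'(\xi')\big)\,\hat\chi(\xi-\xi')\,R_0,
$$

where

$$
R_1=\langle x\rangle^{2s}y-\langle y\rangle^{2s}x+\langle x\rangle^{s-1}\langle y\rangle^{s-1}\big[(1+x\cdot y)w-2s(w\cdot x)y\big],
$$

$$
R_0=\langle x\rangle^{2s}-\langle x\rangle^{s-1}\langle y\rangle^{s-1}(1+x\cdot y).
$$

We claim that $|R_1|\le C|w|^2$ and $|R_0|\le C|w|$. Both functions vanish at $x=y$. The derivative of $R_1$ with respect to $x$ at that point, in the direction $w$, is

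$$
2s\langle y\rangle^{2s-2}(y\cdot w)y-\langle y\rangle^{2s}w+\langle y\rangle^{2s}w-2s\langle y\rangle^{2s-2}(w\cdot y)y=0 .
$$

On the ball $|w|\le\langle y\rangle/2$, the quantities $\langle x\rangle$ and $\langle y\rangle$ are comparable. There the second $x$-derivatives of $R_1$ and the first $x$-derivatives of $R_0$ are bounded by $C\langle y\rangle^{2s-1}\le C$. Taylor's theorem gives the claim on this ball.

Outside the ball, $|w|\ge1/2$ and $\langle x\rangle,\langle y\rangle\le3|w|$. Since $|1+x\cdot y|$ and $|x||y|$ are at most $\langle x\rangle\langle y\rangle$, we get $|R_1|\le C|w|^{1+2s}\le C|w|^2$ and $|R_0|\le C|w|^{2s}\le C|w|$.

Finally, $|w|=\tau|\xi-\xi'|$. Applying the Cauchy–Schwarz inequality for each fixed value of $\xi-\xi'$ gives (4) and (5). ∎

### A.2 Construction of the vector field

We need a vector field whose sink lies on anchors close to $\theta^*$. Its stretching must also be controlled by its source density, uniformly in $\epsilon$.

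**Lemma 2.** *There are a smooth vector field $X$ and smooth functions $\omega\ge c$ and $\chi\ge0$ on $\mathbb U$ such that:*

*(a) $\operatorname{div}X=\omega-\chi$, $\kappa=1$ on the support of $\chi$, and $X\cdot\nabla\kappa\ge0$ almost everywhere;*

*(b) $\sum_{i,j}\partial_jX_i\,w_iw_j\le(d+2)\,\omega|w|^2$ for all $w\in\mathbb R^{p+1}$;*

*(c) $\int\chi\le C/\epsilon$, $\ \int\chi|\Phi-\theta^*|^2\le C\epsilon$, and $\int\kappa|X\cdot\nabla\Phi|^2/\omega\le C\epsilon$;*

*(d) $[X]+[\chi]\le C\epsilon^{-13d}$.*

*Proof.* **Step 1: The variable $v$.** Let $a=p/d\le1$. Then $r^{-a}=1/\epsilon$ and $p+a=(d+1)a$. On $\mathbb R^p$, define

$$
g(v)=\frac{e^{-|v|^2}}{(r^2+|v|^2)^{(p+a)/2}},\qquad \tilde Y=-vg,\qquad\tilde\omega=(a+2|v|^2)g,\qquad\tilde b=\frac{(p+a)r^2}{r^2+|v|^2}\,g .
$$

Differentiation gives

$$
\nabla\tilde Y=-gI+\Big(\frac{p+a}{r^2+|v|^2}+2\Big)g\,vv^\top,\qquad \nabla\tilde b=-\Big(\frac{p+a+2}{r^2+|v|^2}+2\Big)\tilde b\,v .
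$$

It follows that

$$
\operatorname{div}\tilde Y=\tilde\omega-\tilde b,\qquad\nabla\tilde Y\preceq(d+1)\tilde\omega I,\qquad\tilde b\le(d+1)\tilde\omega,\qquad|\nabla\tilde b|\le C\tilde\omega/r.\tag{6}
$$

We also have

$$
\int_{\mathbb R^p}g\le Cr^{-a}=\frac C\epsilon,\qquad\int_{\mathbb R^p}\frac{|\tilde Y|^2}{\tilde\omega}\le\frac1a\int_{\mathbb R^p}|v|^{2-p-a}e^{-|v|^2}\le C.\tag{7}
$$

Choose $v^*$ with $|\Phi(v^*)-\theta^*|\le\epsilon$. Put $Y(v)=\sum_{j\in\mathbb Z^p}\tilde Y(v-v^*+j)$, and define $\omega$ and $b$ from $\tilde\omega$ and $\tilde b$ in the same way. The relations (6) are preserved by summation. One of the summands has its argument within $\sqrt p/2$ of the origin, so $\omega\ge c$.

**Step 2: The variable $z$.** Let $\delta=r^3/h=r^2/\epsilon$. Fix an even smooth probability density $\psi_0$ supported in $[-1,1]$. For $|z|\le h/2$, put

$$
\psi(z)=\delta^{-1}\psi_0(z/r^3),\qquad\varphi(z)=z-\int_0^z\psi(t)\,dt .
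$$

The function $\psi$ has mean one on $\mathbb R/h\mathbb Z$. Hence $\varphi$ is smooth, periodic and odd, and $|\varphi|\le h/2$. Define

$$
X(v,z)=\big(Y(v),\ \varphi(z)b(v)\big),\qquad\chi(v,z)=\psi(z)b(v).
$$

**Step 3: Verification.** We have $\operatorname{div}X=\omega-b+(1-\psi)b=\omega-\chi$. For $|z|<r^3$, we have $\kappa=1$ and $\kappa'=0$. For $r^3\le z\le h/2$, both $\varphi(z)=z-h/2$ and $\kappa'(z)$ are non-positive. By symmetry $\varphi\kappa'\ge0$ almost everywhere, which proves (a).

For $w=(w_v,w_z)$, the quadratic form in (b) equals

$$
w_v^\top\nabla Y\,w_v+(1-\psi)b\,w_z^2+\varphi\,w_z\,(w_v\cdot\nabla b).
$$

By (6), it is at most $(d+1+Ch/r)\,\omega|w|^2$. Since $h/r=\epsilon$, this proves (b).

The first bound in (c) follows from $\tilde b\le Cg$ and (7). Next, $|\Phi(v^*+v)-\theta^*|^2\le C\epsilon^2(r^2+|v|^2)/r^2$. Therefore

$$
\int\chi|\Phi-\theta^*|^2=\int_{\mathbb R^p}\tilde b(v)\,|\Phi(v^*+v)-\theta^*|^2\,dv\le C\epsilon^2\int_{\mathbb R^p}g\le C\epsilon .
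$$

By the Cauchy–Schwarz inequality, $|Y|^2/\omega$ is at most the periodization of $|\tilde Y|^2/\tilde\omega$. The mean of $\kappa$ is $3\delta$. By (7), the last integral in (c) is thus at most $C\delta(\epsilon/r)^2=C\epsilon$.

For (d), all derivatives of $\tilde Y$ and $\tilde b$ of order at most $p+3$ have $L_1$ norm at most $Cr^{-a-p-3}\le Cr^{-5p}$. The Fourier coefficients of $Y$ and $b$ are therefore at most $Cr^{-5p}(1+|\xi|)^{-p-3}$, and $[Y]+[b]\le C\epsilon^{-5d}$.

The $j$-th Fourier coefficient of $\psi$ is $\hat\psi_0(2\pi j\delta)$, at frequency $2\pi j/h$. Hence $[\psi]\le Ch^{-2}\delta^{-3}\le Cr^{-8}\le C\epsilon^{-8d}$. Also $[\varphi]\le[\psi]$, because $\varphi$ has mean zero and $\varphi'=1-\psi$. Submultiplicativity gives (d). ∎

### A.3 The inequality

**Proposition 2.** *For every trigonometric polynomial $Z$, the direction $\Gamma=X\cdot\nabla Z-\chi(Z-\theta^*)$ satisfies*

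$$
\langle\nabla\bar J(Z),\Gamma\rangle\le-c\,\bar J(Z)+C\epsilon .
$$

*Proof.* We write $U$ and $\nabla_\theta U$ for their values at $(u,Z(u))$, so that $\nabla\bar J(Z)=\nabla_\theta U+TZ$. There are four terms to estimate.

The function $u\mapsto U(u,Z(u))$ is Lipschitz. The chain rule and integration by parts give

$$
\langle\nabla_\theta U,X\cdot\nabla Z\rangle=-\int U\operatorname{div}X-\frac12\int(X\cdot\nabla\kappa)|Z-\Phi|^2+\int\kappa\,(Z-\Phi)\cdot(X\cdot\nabla\Phi).
$$

The middle term is non-positive by Lemma 2(a). The last integrand is at most $\frac14\omega\kappa|Z-\Phi|^2+\kappa|X\cdot\nabla\Phi|^2/\omega$. Since $V\ge0$, we have $\frac14\kappa|Z-\Phi|^2\le\frac12U$. Lemma 2(c) now yields

$$
\langle\nabla_\theta U,X\cdot\nabla Z\rangle\le-\frac12\int\omega U+\int\chi U+C\epsilon.\tag{8}
$$

On the support of $\chi$ we have $\kappa=1$, so $U(u,\cdot)$ is convex there. Thus $\nabla_\theta U\cdot(Z-\theta^*)\ge U-U(u,\theta^*)$ on this set. Moreover, $U(u,\theta^*)\le\epsilon^2+\frac12|\Phi-\theta^*|^2$. By Lemma 2(c),

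$$
-\langle\nabla_\theta U,\chi(Z-\theta^*)\rangle\le-\int\chi U+C\epsilon.\tag{9}
$$

For the other two terms, apply Lemma 1 with $Z'=Z-\theta^*$. By Lemma 2(d) and $\lambda\|Z\|^2\le2\bar J(Z)$, both remainders are at most $C\epsilon(1+\bar J(Z))$. Lemma 2(b), applied to each of the $d$ components, gives

$$
s\sum_{i,j\ge1}\partial_jX_i\;G_i\cdot G_j\le2s(d+2)\,\omega e=\tfrac12\omega e .
$$

This is the step that requires $s$ to be small. By (4),

$$
\langle TZ,X\cdot\nabla Z\rangle\le-\frac12\int\omega e+\int\chi e+C\epsilon(1+\bar J(Z)).\tag{10}
$$

Finally, $G_0'=G_0-\sqrt\lambda\,\theta^*$ and $G_j'=G_j$ for $j\ge1$. Hence $\sum_jG_j\cdot G_j'\ge e-\lambda d/2$. Since $\lambda\int\chi\le C\epsilon$, (5) gives

$$
-\langle TZ,\chi(Z-\theta^*)\rangle\le-\int\chi e+C\epsilon(1+\bar J(Z)).\tag{11}
$$

Adding (8)–(11) cancels the terms containing $\chi$ and leaves

$$
\langle\nabla\bar J(Z),\Gamma\rangle\le-\frac12\int\omega\,(U+e)+C\epsilon(1+\bar J(Z)).
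$$

Since $U+e\ge0$, $\int(U+e)=\bar J(Z)$ and $\omega\ge c$, the claim follows for $\epsilon\le\epsilon_0$. ∎

## B Proof of Theorems 1 and 2

### B.1 A descent step from an arbitrary map

Let $J(W)=\int V(W)\,d\rho_0+\mathcal R_0(W)$. At infinite width, $J=\bar J$. Let $\Pi_N$ be the projection onto the frequencies $|\xi|\le N$, and let $\Pi_N^\perp=I-\Pi_N$. Set

$$
Q=\epsilon^{-30d},\qquad t=Q^{-7},\qquad N=Q^9 .
$$

Note that $1/\gamma=Q^{12}$. In particular, $\mathcal H$ contains the range of $\Pi_N$, and $A_1$ vanishes on it.

**Lemma 3.** *There is $\gamma_1\in[\gamma,1/4]$ such that, for every $W\in\mathcal H$ with $J(W)<\infty$, some $W'=\Pi_NW'$ satisfies*

$$
J(W')+\tfrac32\|W'-W\|^2\le(1-\gamma_1)J(W)+C\gamma_1\epsilon .
$$

*Proof.* **Step 1: Relaxing the high frequencies.** Let $\Lambda=\tau^{-1}(3/\epsilon)^{1/s}\le C\epsilon^{-26d}$. The symbol of $T$ is at least $9$ for $|\xi|>\Lambda$. Hence $J$ is lower semicontinuous and $8$-strongly convex on the affine space $W+\Pi_\Lambda^\perp\mathcal H$. Its minimizer $\tilde W$ on this space satisfies

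$$
J(\tilde W)+4\|W-\tilde W\|^2\le J(W),\tag{12}
$$

$$
T\Pi_\Lambda^\perp\tilde W=-\Pi_\Lambda^\perp\big(\nabla V\circ\tilde W+\Pi[\kappa(\tilde W-\Phi)]\big).\tag{13}
$$

Here $\Pi$ is the orthogonal projection of $L_2(\mathbb U)$ onto $\mathcal H$, and $\nabla V\circ\tilde W$ is regarded as an element of $\mathcal H=L_2(\rho_0)$.

Write $D_yf=f(\cdot+y)-f$. For $y$ in the support of $\rho_0$, this operator commutes with $T$, with the projections and with interpolation. We have $\|D_y(\nabla V\circ\tilde W)\|\le\|D_y\tilde W\|$. Also $0\le\kappa\le1$, and both $\kappa$ and $\Phi$ are $C\epsilon^{-3d}$-Lipschitz. Applying $D_y$ to (13) therefore gives

$$
9\|D_y\Pi_\Lambda^\perp\tilde W\|\le2\|D_y\tilde W\|+C\epsilon^{-3d}|y|(1+\|\tilde W\|).
$$

Together with $\|D_y\Pi_\Lambda\tilde W\|\le\Lambda|y|\|\tilde W\|$, this implies

$$
\|D_y\tilde W\|\le C\Lambda|y|(1+\|\tilde W\|).
$$

At infinite width, let $y\to0$. At finite width, take $y$ to be one grid step in a coordinate direction. Then $|\xi\cdot y|\le\pi$ for all frequencies of $\mathcal H$, so $|e^{i\xi\cdot y}-1|\ge\frac2\pi|\xi\cdot y|$. In both cases, $\|\nabla\tilde W\|\le C\Lambda(1+\|\tilde W\|)$.

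Put $K=1+J(\tilde W)$. Since $\lambda\|\tilde W\|^2\le2J(\tilde W)$, we conclude that

$$
\|\tilde W\|\le C\sqrt K/\epsilon,\qquad\|\nabla\tilde W\|\le CQ\sqrt K.\tag{14}
$$

**Step 2: Quadrature and truncation.** A non-negative function $f$ with a $2$-Lipschitz gradient satisfies $|\nabla f|^2\le4f$. Therefore $\sqrt V$ and $\sqrt{U(u,\cdot)}$ are $1$-Lipschitz.

At finite width, let $Z\in\mathcal H$. The integral $\int V(Z)$ is the average of $\int V(Z(\cdot+y))\,d\rho_0$ over $y$ in one grid cell. For every such $y$, the polynomial $D_yZ$ belongs to $\mathcal H$, so $\|D_yZ\|_{L_2(\rho_0)}=\|D_yZ\|\le C\|\nabla Z\|/m$. Minkowski's inequality gives

$$
\big|J(Z)^{1/2}-\bar J(Z)^{1/2}\big|\le CQ^{-12}\|\nabla Z\|.\tag{15}
$$

This bound is trivial at infinite width.

Now take $Z=\Pi_N\tilde W$. Then $\|Z-\tilde W\|\le\|\nabla\tilde W\|/N\le CQ^{-8}\sqrt K$. Truncation does not increase the fractional energy, so $\bar J(Z)^{1/2}\le\bar J(\tilde W)^{1/2}+\|Z-\tilde W\|$. Applying (15) to $\tilde W$, we obtain

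$$
\bar J(Z)\le J(\tilde W)+CKQ^{-8}.\tag{16}
$$

**Step 3: Sliding.** Let $\Gamma$ be the direction in Proposition 2, and put $W'=Z+t\,\Pi_N\Gamma$. By (14), Lemma 2(d), and the Lipschitz bounds on $\kappa$ and $\Phi$,

$$
\|\Gamma\|\le CQ^2\sqrt K,\qquad\big\|\nabla[\nabla_\theta U(\cdot,Z)]\big\|\le CQ\sqrt K .
$$

Since $\Pi_N^\perp TZ=0$, it follows that $|\langle\nabla\bar J(Z),\Pi_N^\perp\Gamma\rangle|\le CKQ^3/N$. On the range of $\Pi_N$ we have $T\preceq2N^{1/6}$, because $s\le1/12$. A second order expansion and Proposition 2 give

$$
\bar J(W')\le(1-ct)\bar J(Z)+Ct\epsilon+CK\big(tQ^3/N+t^2N^{1/6}Q^4\big).
$$

The last term is at most $CKQ^{-8}$. In particular, $\bar J(W')\le CK$.

Next, $\|\nabla W'\|\le\|\nabla Z\|+tN\|\Gamma\|\le CQ^4\sqrt K$. Thus (15) gives $J(W')\le\bar J(W')+CKQ^{-8}$. We also have $\|W'-\tilde W\|^2\le CKQ^{-10}$. Combining these bounds with (16) and $Q^{-8}=t/Q$ yields

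$$
J(W')+3\|W'-\tilde W\|^2\le(1-ct)J(\tilde W)+Ct\epsilon+\frac{Ct}Q\big(1+J(\tilde W)\big).
$$

Let $\gamma_1=ct/2$, with the same $c$. For $\epsilon\le\epsilon_0$, we have $\gamma_1\in[\gamma,1/4]$, and the right side is at most $(1-\gamma_1)J(\tilde W)+C\gamma_1\epsilon$.

Finally, $\frac32\|W'-W\|^2\le3\|W'-\tilde W\|^2+3\|\tilde W-W\|^2$. Since $3\le4(1-\gamma_1)$, the lemma follows from (12). ∎

### B.2 Completion of the proofs

We use the proximal form of the Polyak–Łojasiewicz argument [11]. For $W$ with $\mathcal R(W)<\infty$, take $V=V_{\rho_W}-\inf V_{\rho_W}$. By Assumption 1(i) and (ii), this function satisfies the conditions of Appendix A. Define

$$
\mathcal D(W)=-\min_{W'\in\mathcal H}\Big\{\langle\nabla V\circ W,W'-W\rangle+\mathcal R(W')-\mathcal R(W)+\|W'-W\|^2\Big\}\ge0 .
$$

The minimizer $W^+$ is the noiseless update (3), and it lies in the domain of $A$.

Test the minimum with the map $W'$ of Lemma 3. We have $A_1W'=0$ and

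$$
\langle\nabla V\circ W,W'-W\rangle\le\int\big(V(W')-V(W)\big)\,d\rho_0+\tfrac12\|W'-W\|^2 .
$$

Hence $\mathcal D(W)\ge\gamma_1(J(W)-C\epsilon)+\frac12\|A_1^{1/2}W\|^2$. Note that $J(W)=\operatorname{Gap}(\rho_W)+\mathcal R_0(W)$. Since $\mathcal D\ge0$ and $\gamma\le\gamma_1\le1$, we obtain

$$
\mathcal D(W)\ge\gamma\big(\operatorname{Gap}(\rho_W)+\mathcal R(W)-C\epsilon\big).\tag{17}
$$

*Proof of Theorem 1.* By convexity of $\mathcal R$, the expression in braces is at least

$$
\langle\nabla\mathcal E(W),W'-W\rangle+\|W'-W\|^2\ge-\tfrac14\|\nabla\mathcal E(W)\|^2 .
$$

Thus $\mathcal D(W)\le\frac14\|\nabla\mathcal E(W)\|^2$, and (17) gives the inequality. The remaining assertions follow from $F(\rho)-F^*\le\operatorname{Gap}(\rho)$ and $\mathcal R\ge0$. ∎

*Proof of Theorem 2.* Assumption 1(i) and $\mathcal W_2(\rho_W,\rho_{W'})\le\|W-W'\|$ give

$$
F(\rho_{W'})\le F(\rho_W)+\langle\nabla V_{\rho_W}\circ W,W'-W\rangle+\|W'-W\|^2.\tag{18}
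$$

Therefore $\mathcal E(W_k^+)\le\mathcal E(W_k)-\mathcal D(W_k)$.

The noisy update is $W_{k+1}=W_k^++Z_k$ with $Z_k=-\eta S_\eta\zeta_k$. Apply (18) at $W_k^+$ and expand the quadratic function $\mathcal R$. The terms linear in $Z_k$ have conditional mean zero. Since $\eta=1/2$, the quadratic terms add up to

$$
\|Z_k\|^2+\tfrac12\|A^{1/2}Z_k\|^2=\tfrac\eta2\|S_\eta^{1/2}\zeta_k\|^2 .
$$

With (17), this gives

$$
\mathrm E[\mathcal E(W_{k+1})]\le\mathrm E[\mathcal E(W_k)]-\gamma\,\mathrm E\big[\operatorname{Gap}(\rho_{W_k})+\mathcal R(W_k)\big]+C\gamma\epsilon+\nu .
$$

Summing over $k$ and using $\mathcal E\ge F^*$ proves the second assertion.

Under (iii), the sequence $a_k=\mathrm E[\mathcal E(W_k)]-F^*$ satisfies $a_{k+1}\le(1-\gamma)a_k+C\gamma\epsilon+\nu$. Iterating this and using $\mathcal R\ge0$ proves the first assertion. ∎

For $W_0=0$, the Lipschitz property of $\sqrt V$ gives $\operatorname{Gap}(\rho_{W_0})=V(0)\le(\epsilon+\sqrt d)^2$. Since $\mathcal R(0)\le d/2$, this justifies the bound $\mathcal E(0)-F^*\le CL$ used in the main text.

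## C Proof of Proposition 1

Let $W^\circ$ minimize $\mathcal R$, and let $j=\lfloor M^{1/d}\rfloor+1\le2M^{1/d}$. Divide $[-1,1]^d$ into $j^d>M$ equal subcubes. One of them, with center $\theta_0$, has no neuron of $W^\circ$ in its interior.

Fix a smooth function $\psi\ge0$ with maximum one and compact support in $(-1,1)^d$. Put $V(\theta)=-cLj^{-2}\psi(j(\theta-\theta_0))$ and $F(\rho)=\int V\,d\rho$. For small $c$, Assumption 1 holds.

The function $F(\rho_W)$ vanishes in a neighborhood of $W^\circ$. Hence $W^\circ$ is a local minimizer of $F(\rho_W)+\mathcal R(W)$, whereas $F^*=-cLj^{-2}$. ∎

## D Proof of Theorem 3

We use offset Rademacher complexities [12]. In this appendix, constants may also depend on $B$ and $\alpha$. Let $\mathcal G=\{f_\rho-f_{\rho^\circ}:\rho\in\mathcal P\}$ and $r_n=n^{-(1+2\alpha)/(2+2\alpha)}\sqrt{\log n}$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

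**Step 1: An offset bound.** Let $\varsigma_1,\dots,\varsigma_n$ be independent, centered and $C$-sub-Gaussian given the inputs. We claim that

$$
\mathrm E\sup_{g\in\mathcal G}\big[\langle\varsigma,g\rangle_n-\|g\|_n^2\big]\le Cr_n.\tag{19}
$$

Let $P$ be the orthogonal projection in $\mathbb R^n$ onto the restriction of $\mathcal V_j$ to the inputs. For $g\in\mathcal G$,

$$
\langle\varsigma,g\rangle_n-\|g\|_n^2\le\tfrac14\|P\varsigma\|_n^2+2\sup_{\theta\in[-1,1]^d}|\langle\varsigma,P^\perp\phi_\theta\rangle_n| .
$$

The first term has mean at most $Cj/n$. In the second, we may restrict $\theta$ to a $1/n$-net with at most $(Cn)^d$ points, at an expected cost of $C/n$.

We have $\|P^\perp\phi_\theta\|_n\le\|\phi_\theta-\tilde\phi_\theta\|_n$. Bernstein's inequality and a union bound over the net give

$$
\mathrm E\max_\theta\|\phi_\theta-\tilde\phi_\theta\|_n^2\le C\big(j^{-2\alpha}+n^{-1}\log n\big).
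$$

By the sub-Gaussian maximal inequality, the left side of (19) is therefore at most

$$
C\Big(\frac jn+j^{-\alpha}\sqrt{\frac{\log n}n}+\frac{\log n}n\Big).
$$

The choice $j=\lceil n^{1/(2+2\alpha)}\rceil$ proves (19).

**Step 2: The empirical error.** Let $\hat g=f_{\rho_{W_k}}-f_{\rho^\circ}$. Theorem 2 gives $F(\rho_{W_k})\le F(\rho^\circ)+CL\epsilon$. Expanding the squares and using Assumption 2(i), we get

$$
\|\hat g\|_n^2\le2\langle\xi,\hat g\rangle_n+\tfrac12\|\hat g\|_n^2+2B^2/n+CL\epsilon .
$$

Equivalently,

$$
\|\hat g\|_n^2\le8\langle\xi,\hat g\rangle_n-\|\hat g\|_n^2+8B^2/n+4CL\epsilon .
$$

Since $\mathrm E[L]\,\epsilon\le C/n$, (19) yields $\mathrm E\|\hat g\|_n^2\le Cr_n$.

**Step 3: The population error.** Now let $\varsigma_i$ be independent uniform signs. Symmetrization with an independent copy of the sample gives

$$
\mathrm E\sup_{g\in\mathcal G}\big[\|g\|_{L_2}^2-2\|g\|_n^2\big]\le\mathrm E\sup_{g\in\mathcal G}\big[3\langle\varsigma,g^2\rangle_n-\|g\|_n^2\big].
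$$

The contraction inequality remains valid when an arbitrary term independent of the signs is added inside the supremum [13, Lemma 5]. Since $|g|\le2B$, it allows us to replace $g^2$ by $4Bg$ in the first term on the right. By (19), the resulting expectation is at most $Cr_n$.

Hence $\mathrm E\|\hat g\|_{L_2}^2\le Cr_n$. Together with $\|f_{\rho^\circ}-f^*\|_{L_2}^2\le B^2/n$, this proves the theorem. ∎

**Verification of the ReLU example.** The activation is within $(\log2)/n$ of the ReLU, and its first two derivatives are bounded by $1$ and $n$. This gives Assumption 2(ii) and the approximation condition in (i), provided the clipping radius $R$ bounds the weights of the target.

For (iii), it suffices by homogeneity to approximate $(w^\top\tilde x)_+$ for unit vectors $w$, where $\tilde x=(x,1)$. Take a $t$-net $\{w_l\}$ of the unit sphere of $\mathbb R^{d_x+1}$ with $O(t^{-d_x})$ points. For $|w-w_l|\le t$, use the approximant $(w^\top\tilde x)\mathbf 1\{w_l^\top\tilde x>0\}$. These approximants are uniformly bounded and span a space of dimension $O(t^{-d_x})$.

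The error is at most $\sqrt2\,t$, and it vanishes outside the slab $\{|w^\top\tilde x|\le\sqrt2\,t\}$. For small $t$, this slab either misses the unit ball or has width $O(t)$, so its probability is $O(t)$. The $L_2$ error is therefore $O(t^{3/2})$, which gives $\alpha=3/(2d_x)$.
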